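# The Exact Strength of the Ordering Inequalities in a Star–Star Network with Given Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polyhedron of the uncapacitated hub location problem in a star–star network. Labbé and Yaman showed that the ordering inequalities define facets of this polyhedron. We determine how well they approximate all the other facets at points whose hub variables are integral. Every such point of the linear relaxation enters the convex hull when its traffic variables are multiplied by
$$\rho^*=1+\min_{r>1}\frac{2r^2}{(r+1)\ln r}\approx 4.834,$$
and no smaller constant works for all instances. For valid inequalities with at most two traffic variables the factor is 1, and with at most three it is exactly 5/3. No finite factor exists if the hub variables may be fractional. For given hubs and nonnegative costs, we obtain a randomized $\rho^*$-approximation algorithm, which improves the ratio 5.281 of Kuroki and Matsui.

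**Keywords:** hub location; star–star network; polyhedral analysis; worst-case analysis; metric labeling

## 1. INTRODUCTION

We study the design of a two-level network on a set $I$ of terminals and one central node. Some terminals become hubs and are linked to the central node. Every other terminal is linked to one hub. Opening a hub at $j$ costs $C_{jj}$, and assigning $i$ to $j$ costs $C_{ij}$. Terminals $i$ and $m$ exchange a total of $T_{im}=T_{mi}\ge0$ units of traffic, which pass through the central node when the two terminals have different hubs. One unit on the link between hub $j$ and the central node costs $B_j\ge0$. Finding a network of least cost is the *Uncapacitated Hub Location Problem in a Star–Star Network* (UHLP-S).

Labbé and Yaman [11] formulate UHLP-S with one traffic variable per node and an exponential family of constraints on these variables. Their Theorem 5 identifies the facet-defining members of this family as the *ordering inequalities*. The theorem does not say how much is lost by omitting the remaining facets. Goemans [6] studies questions of this type for the traveling salesman problem.

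When the hubs are given, UHLP-S is the metric labeling problem of Kleinberg and Tardos [9] on a weighted star. These authors obtain the ratio 2 for equal weights. Chekuri et al. [4] show that the linear relaxation is exact for line metrics. Iwasa et al. [7] obtain the ratio 2 for hub networks whose access and backbone costs are related by triangle inequalities.

For arbitrary weights and arbitrary nonnegative assignment costs, the best ratio we know of is 5.281, due to Kuroki and Matsui [10]. Their rounding preserves the assignment variables in expectation. Li and Anantharam [12] study the best factor achievable by such roundings, under the name of pairwise coupling ratio. For stars, the best lower bound we know of on this factor is 2, which comes from equal weights (see Refs. [9, 12]).

In this paper, we close the gap between 2 and 5.281. At points with integral hub variables, the ordering inequalities imply every facet up to the factor $\rho^*\approx4.834$ on the traffic variables, and this factor is best possible. The upper bound comes from a sharper analysis of the rounding of Ref. [10], with a different parameter. Our main contribution is the lower bound, which shows that this rounding is optimal among all roundings that preserve the assignment variables in expectation. We do not claim that the ordinary integrality gap, in which assignment costs may also increase, equals $\rho^*$.

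Section 2 recalls the formulation. In Section 3, we state the main theorem and reduce it to a question on rounding schemes. Section 4 gives the upper bounds and Section 5 the lower bounds. Two technical proofs are placed in the appendices.

## 2. FORMULATION

Let $x_{ij}$ be 1 if $i$ is assigned to $j$, with $x_{jj}=1$ for a hub. Let $w_j$ be the traffic on the link of $j$ between terminals other than $j$. The linear relaxation of Ref. [11] has the constraints

$$\sum_{j\in I}x_{ij}=1\qquad\forall i\in I,\tag{1}$$

$$0\le x_{ij}\le x_{jj}\qquad\forall i,j\in I,\tag{2}$$

$$w_j\ge\sum_{i,m\ne j:\ \sigma(i)<\sigma(m)}T_{im}(x_{ij}-x_{mj})\tag{3}$$

for every $j\in I$ and every ordering $\sigma$ of $I\setminus\{j\}$. The objective is to minimize

$$\sum_{i,j}C_{ij}x_{ij}+\sum_jB_j\sum_{m\ne j}T_{jm}(x_{jj}-x_{mj})+\sum_jB_jw_j.\tag{4}$$

Constraints (3) are the ordering inequalities. Sorting the values $x_{ij}$ shows that, for a given $j$, they are equivalent to
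$$w_j\ge W_j(x):=\sum_{\{i,m\}\subseteq I\setminus\{j\}}T_{im}|x_{ij}-x_{mj}|.$$

Let $Q$ be the polyhedron (1)–(3), and let $P$ be the convex hull of its points with binary $x$. After elimination of the variables $x_{jj}$, $P$ is the polyhedron $P_2$ of Ref. [11]. By Corollary 2 of that paper, it has full dimension in the affine space (1).

For a nonempty set $H\subseteq I$, let $Q_H$ and $P_H$ be the faces of $Q$ and $P$ on which $x_{jj}=1$ for $j\in H$ and $x_{jj}=0$ for $j\notin H$. Put $Q^*=\bigcup_HQ_H$. This is the relaxation in which only the hub variables are required to be integral.

## 3. POLYHEDRAL ANALYSIS

Traffic variables can be increased freely. So every inequality valid for $P$, or for $P_H$, can be written as

$$\beta w\ge\pi x+\pi_0\qquad\text{with }\beta\ge0.\tag{5}$$

Let $\rho_k$ be the infimum of the numbers $\rho\ge1$ with the following property: in every instance, if (5) is valid for $P$ and $\beta$ has at most $k$ nonzero entries, then $\rho\,\beta w\ge\pi x+\pi_0$ holds on $Q^*$.

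The function $r^2/((r+1)\ln r)$ attains its minimum on $(1,\infty)$ at the unique root of $\ln r=(r+1)/(r+2)$. From now on, $r\approx2.13426$ denotes this root, and
$$\lambda=\frac{r^2}{(r+1)\ln r}\approx1.91700,\qquad\rho^*=1+2\lambda.$$

**Theorem 1.** *We have $\rho_1=\rho_2=1$, $\rho_3=5/3$ and $\sup_k\rho_k=\rho^*$. The lower bounds hold even if all pairs of terminals exchange positive traffic.*

A point that satisfies (1) lies outside $P$ exactly when it violates a facet-defining inequality. So the theorem has the following consequence.

**Corollary 1.** *If $(x,w)\in Q^*$, then $(x,\rho^*w)\in P$. For every $\rho<\rho^*$, there are an instance and a point $(x,w)\in Q^*$ such that $(x,\rho w)$ violates a facet-defining inequality of $P$.*

The restriction to $Q^*$ is necessary, even if all valid inequalities in the variables $x$ alone are added to the formulation.

**Proposition 1.** *There are an instance with four terminals and a point $(x,w)\in Q$ such that $x$ is a convex combination of feasible assignments and $(x,\rho w)\notin P$ for every $\rho$.*

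**Proof.** Let $T_{23}=T_{14}=1$, with no other traffic. One assignment has hubs 1 and 4, with $2\to1$ and $3\to4$. Another has hubs 1 and 2, with $3\to1$ and $4\to2$. Let $x$ be their midpoint and $w=W(x)$. Then $w_1=0$.

Any assignment $\bar x$ in a convex representation of $x$ vanishes where $x$ does, and satisfies the tight constraints $\bar x_{42}=\bar x_{22}$ and $\bar x_{34}=\bar x_{44}$. Hence
$$\bar x_{21}=1-\bar x_{22}=1-\bar x_{42}=\bar x_{44}=\bar x_{34}=1-\bar x_{31}.$$
So $W_1(\bar x)=1$, and every point $(x,w')\in P$ has $w'_1\ge1$. ∎

We now reformulate Theorem 1. Let $H$ be a finite set with weights $\beta\ge0$, and let $\Delta$ be the simplex of probability vectors on $H$. Write $e_j$ for the unit vectors and $\|y\|_\beta=\sum_j\beta_j|y_j|$.

A *scheme* is a family of $H$-valued random variables $f(y)$, $y\in\Delta$, on one probability space, with $\Pr(f(y)=j)=y_j$. Put $F(y)=e_{f(y)}$. The scheme has *stretch* $\rho$ if

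$$E\|F(y)-F(z)\|_\beta\le\rho\|y-z\|_\beta\qquad\forall y,z\in\Delta.\tag{6}$$

It is *measurable* if it is jointly measurable in $y$ and the sample point. If at most one weight is zero, then (6) implies

$$\Pr(f(y)\ne f(z))=O(\|y-z\|_1).\tag{7}$$

The next proposition is an instance of the usual duality between gaps and roundings (see e.g. Ref. [8]).

**Proposition 2.** *Let $\rho\ge1$.*

*(a) Suppose that (5) is valid for $P_H$ and that the weights $(\beta_j)_{j\in H}$ admit a scheme of stretch $\rho$. Then $\rho\,\beta w\ge\pi x+\pi_0$ holds on $Q_H$.*

*(b) Suppose that weights on $H$, at most one of them zero, admit no measurable scheme of stretch $\rho$. Extend them by zeros outside $H$. Then some instance with positive traffic has an inequality (5) with these coefficients $\beta$ that is valid for $P$, and a point of $Q_H$ at which $\rho\,\beta w<\pi x+\pi_0$.*

**Proof.** (a) Let $(x,w)\in Q_H$. Each row $x_i$ is a point of $\Delta$. Assign $i$ to $f(x_i)$. This gives a random feasible assignment $\bar x$ with hub set $H$ and $E\bar x=x$.

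For two nonhubs $i$ and $m$, (6) bounds the expected contribution of $\{i,m\}$ to $\beta W(\bar x)$ by $\rho$ times its contribution to $\beta W(x)$. If $i$ is a hub, then $\bar x_i=x_i$ is binary, so $E|\bar x_{ij}-\bar x_{mj}|=|x_{ij}-x_{mj}|$ for all $j$. Therefore
$$\pi x+\pi_0=E(\pi\bar x+\pi_0)\le E\,\beta W(\bar x)\le\rho\,\beta W(x)\le\rho\,\beta w.$$

(b) Suppose that every finite subset of $\Delta$ admits random variables with the required marginals and with (6). By compactness, so does the set of all rational points of $\Delta$. For $y\in\Delta$, choose dyadic roundings $y^k\in\Delta$ at distance $O(2^{-k})$ from $y$. By (7) and the Borel–Cantelli lemma, $f(y^k)$ is almost surely eventually constant. The limit defines a measurable scheme of stretch $\rho$, a contradiction.

So some finite set $V\subset\Delta$ admits no such variables. As the joint distribution varies with the marginals fixed, the left-hand sides of (6), for pairs in $V$, range over a polytope. By separation, there are numbers $T_{yz}\ge0$ such that all these distributions satisfy
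$$\sum_{\{y,z\}\subseteq V}T_{yz}\,E\|F(y)-F(z)\|_\beta>\rho\sum_{\{y,z\}\subseteq V}T_{yz}\|y-z\|_\beta.$$

Let $I$ be the disjoint union of $H$ and $V$, with no traffic at the nodes of $H$. Let $x$ have hub set $H$ and row $y$ for terminal $y$. The function $g(x')=\min\{\beta w:(x',w)\in P\}$ is the minimum of $E\,\beta W(\bar x)$ over random assignments with mean $x'$. So $g(x)>\rho\,\beta W(x)$.

Both sides are continuous in the traffic, so we may make all traffic positive. As $g$ is convex and polyhedral, it has an affine minorant $\pi x'+\pi_0$ that is tight at $x$. This minorant and the point $(x,W(x))$ prove the claim. ∎

Theorem 1 now follows from Theorems 2 and 3 below.

## 4. UPPER BOUNDS

We use the two-sided arrangement of Kuroki and Matsui [10]. Inside each class of hubs we use exponential clocks (see e.g. Ref. [1]).

A *layout* partitions the hubs of positive weight into classes and arranges the classes in a left list and a right list. Given $y\in\Delta$, each class $A$ receives a subinterval of $[0,1]$ of length $y(A)=\sum_{j\in A}y_j$. The left intervals are placed consecutively starting from 0, and the right ones consecutively starting from 1. The hubs of weight zero form one more class, which receives the remaining middle interval.

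Draw $U$ uniformly from $[0,1]$, and draw independent exponential variables $Z_j$ of mean 1. In the class whose interval contains $U$, let $f(y)$ be the hub that minimizes $Z_j/y_j$. Then $\Pr(f(y)=j)=y_j$.

A hub $j$ of positive weight *pushes* the classes that follow its own class in its list. It also pushes its own class if that class has another member.

**Lemma 1.** *Suppose that the layout is drawn independently of $U$ and $Z$, and that every hub $j$ of positive weight satisfies*
$$E\sum_{A\text{ pushed by }j}\ \max_{l\in A}\beta_l\le\theta\beta_j.$$
*Then the scheme has stretch $1+2\theta$.*

**Proof.** The coordinates of $F(y)$ of positive weight depend only on the coordinates of $y$ of positive weight. They are defined whenever the latter are nonnegative with sum at most 1. We can pass from $y$ to $z$ through their componentwise minimum, changing one coordinate at a time. By the triangle inequality, it is enough to treat $z=y+\varepsilon e_j$ with $\beta_j>0$. In this case, the marginals give
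$$E\|F(y)-F(z)\|_\beta=\varepsilon\beta_j+2\sum_{l:\,\beta_l>0}\beta_l\Pr(f(y)=l\ne f(z)).$$

Fix the layout and a class $A$ of positive weight. Consider the event that $f(y)\in A$ and $f(z)\ne f(y)$. It has probability zero unless $j$ pushes $A$. If $A$ follows the class of $j$, its interval is translated by $\varepsilon$, so the probability is at most $\varepsilon$. If $j\in A$, the interval of $A$ only grows, and the event requires that $j$ be the minimizer for $z$ but not for $y$. Its probability is then zero if $y(A)=0$, and otherwise equals
$$y(A)\left(\frac{y_j+\varepsilon}{y(A)+\varepsilon}-\frac{y_j}{y(A)}\right)\le\varepsilon.$$
Summing over classes and averaging over layouts gives the bound $\varepsilon(1+2\theta)\beta_j$. ∎

**Theorem 2.** *All nonnegative weights admit a scheme of stretch $\rho^*$. If at most three weights are positive, stretch $5/3$ is possible. If at most two are positive, stretch 1 is possible.*

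**Proof.** With at most two positive weights, put one such hub in each list. Then nothing is pushed. This is the known rounding for line metrics [4].

With three positive weights $\beta_1\le\beta_2\le\beta_3$, use singleton classes. Take the left list to be $(1,2)$, $(2,1)$ or $(3,1)$, with probabilities proportional to $\beta_1/\beta_2$, $\beta_2/\beta_1$ and $\beta_3/\beta_1$. The remaining hub goes to the right. These three ratios have sum at least 3, so Lemma 1 applies with $\theta=1/3$.

In general, draw $\tau$ uniformly from $[0,1)$. For each integer $k$, let class $k$ contain the hubs with $r^{k-1+\tau}<\beta_j\le r^{k+\tau}$. Put the even classes in the left list and the odd classes in the right list, both by decreasing $k$. A hub $j$ in class $k$ pushes only classes among $k,k-2,k-4,\dots$, whose largest weights have sum at most $r^{k+\tau}/(1-r^{-2})$. Since $\log_r(r^{k+\tau}/\beta_j)$ is uniform on $[0,1)$, Lemma 1 applies with
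$$\theta=\frac{r-1}{\ln r}\cdot\frac{r^2}{r^2-1}=\lambda.\qquad∎$$

On the faces $P_H$, this characterizes facets beyond the family of constraints examined in Ref. [11].

**Corollary 2.** *Every facet of $P_H$ defined by an inequality with one or two traffic variables is defined by an ordering inequality.*

**Proof.** By Theorem 2 and Proposition 2(a), the inequality is valid for $Q_H$. By Farkas' lemma, it is implied by a combination of the constraints of $Q_H$. As $\beta\ne0$, some ordering inequality has a positive multiplier. That inequality is tight on the facet but not on all of $P_H$. ∎

**Corollary 3.** *Let $C\ge0$. For given hubs, UHLP-S has a randomized polynomial-time algorithm whose expected cost is at most $\rho^*$ times the linear programming bound. The same holds for metric labeling on weighted stars.*

**Proof.** Minimize (4) over $Q_H$, separating (3) by sorting. Round as in Proposition 2(a), with $\beta=B$. The first two terms of (4) are nonnegative and are preserved in expectation. The last grows by a factor of at most $\rho^*$. Metric labeling is the case in which hubs have no opening cost and no traffic of their own. ∎

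## 5. LOWER BOUNDS

**Theorem 3.** *For every $\rho<\rho^*$, there are weights, exactly one of them zero, that admit no measurable scheme of stretch $\rho$. For $\rho<5/3$, the weights $(0,1,1,1)$ have this property.*

The proof has two parts. First we show that, at suitable scales, any scheme has at most two hubs meeting at a typical boundary point. These two hubs play the role of the two lists of Section 4. Then we use a convex potential to add up the resulting costs over many scales.

Let $H=\{o\}\cup L_1$, where $\beta_o=0$ and all other weights are positive. Let $L_1\supset\dots\supset L_K$ with $|L_K|\ge2$, and fix a hub $*\in L_K$. All matrices below are indexed by $L_1\times L_1$.

A matrix $M$ is *$t$-simple* if there are distinct hubs $l_1,l_2\in L_t$ and real numbers $a_j,b_l$ such that

$$M(j,l)=b_l+a_j\big(\mathbf 1[l=l_1]-\mathbf 1[l=l_2]\big)\qquad\forall j,l\in L_t.\tag{8}$$

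Define the linear function $c_t(M)=\sum_{l\in L_t}M(*,l)$. For the matrix (8), it equals $\sum_{l\in L_t}b_l$. The following result is proved in Appendix A.

**Proposition 3.** *Suppose that there is a measurable scheme of stretch $\rho$. For every $\varepsilon>0$, there are a bounded random matrix $M_0$ and $\sigma$-fields $\mathcal G_1\supseteq\dots\supseteq\mathcal G_K$ such that:*

*(a) $EM_0$ is the identity matrix;*

*(b) $E\sum_{l\ne j}\beta_lM_0(j,l)^+\le\frac{\rho-1}2\beta_j$ for all $j\in L_1$;*

*(c) for each $t$, the expected distance from $M_t=E[M_0\mid\mathcal G_t]$ to the set of $t$-simple matrices is at most $\varepsilon$.*

We now construct the potential. Put
$$\alpha=r-\lambda=\frac r{(r+1)^2}\approx0.21726,\qquad\kappa=\lambda-\lambda\ln\lambda\approx0.66949.$$
Minimizing over $z$ shows that

$$az-\lambda\ln z\ge\kappa+\lambda\ln a\qquad\forall a,z>0.\tag{9}$$

For $s\in[0,1]$, define
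$$\varphi(s)=\begin{cases}0&\text{if }s\le1/2,\\ s-\frac12-\alpha\ln(2s)&\text{if }s\ge1/2,\end{cases}\qquad\hat\varphi(s)=\varphi(s)+\varphi(1-s).$$
The function $\varphi$ is convex, its slopes lie in $[0,1]$, and $\varphi(s)\le\varphi(1)s\le\kappa s$. With (9), this gives

$$us-\varphi(s)\ge s\lambda\ln u\qquad\forall u\ge1,\ s\in[0,1].\tag{10}$$

Define also
$$\Pi(u,v,s)=\inf_{y\ge1-s,\ y'\ge s}\left\{uy+vy'-\lambda\ln(y+y')-\hat\varphi\Big(\frac y{y+y'}\Big)\right\}.$$
Note that $\Pi(u,v,s)=\Pi(v,u,1-s)$. The value of $\lambda$ enters through the next inequality, which is proved in Appendix B.

**Lemma 2.** *For $u,v\ge1$ and $s\in[0,1]$,*
$$\Pi(u,v,s)\ge(1-s)\lambda\ln u+\min\{vs-\varphi(s),\ \lambda\ln v\}.$$

Fix $q>1$ and integers $K,\nu\ge2$ such that $\gamma:=\lambda\ln q-2q/\nu>0$. Take $K$ blocks of $\nu$ hubs each. Give weight $q^t$ to the hubs of block $t$, and let $L_t$ be the union of blocks $t,\dots,K$. Let $\mu$ be the measure on $L_1$ that is uniform within each block and satisfies $\mu(L_t)=q^{1-t}$ for $1\le t\le K$. Then

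$$\beta_j\mu_j\le q/\nu\quad\forall j\in L_1,\qquad\sum_j\beta_j\mu_j=K(q-1)+1.\tag{11}$$

At *level* $t$, write $s(D)=q^{t-1}\mu(D)$ for $D\subseteq L_t$, and $u_l=q^{1-t}\beta_l$ for $l\in L_t$. Thus $s$ is a probability measure on $L_t$, $u_l\ge q$, and $u_ls(\{l\})\le q/\nu$.

A *piece* of level $t$ is a 0–1 matrix on $L_t\times L_t$ of one of the following three kinds. Columns that are not listed are zero.

| Piece | Columns | Price |
|---|---|---|
| partial $(l,D)$ | column $l$ is $\mathbf 1_D$ | $u_ls(D)-\varphi(s(D))$ |
| full $(l)$ | column $l$ is $\mathbf 1_{L_t}$ | $\lambda\ln u_l$ |
| pair $(l,l',D)$, $l\ne l'$ | column $l$ is $\mathbf 1_{L_t\setminus D}$, column $l'$ is $\mathbf 1_D$ | $\Pi(u_l,u_{l'},s(D))$ |

All prices are nonnegative by (10) and Lemma 2. Taking $y=1-s$ and $y'=s$ in the definition of $\Pi$ shows that a pair costs no more than the two partial pieces formed by its columns.

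A *cover* of $M$ at level $t$ is a nonnegative combination of pieces whose $(j,l)$ entry is at least $M(j,l)$ for all distinct $j,l\in L_t$. Let $\Psi_t(M)$ be the least price of a cover. The function $\Psi_t$ is finite, nonnegative, convex and positively homogeneous, and hence Lipschitz. Covering each entry separately gives

$$\Psi_1(M)\le\sum_{j\ne l}\mu_j\beta_lM(j,l)^+.\tag{12}$$

We use the following property of the Lovász extension [13]. Let $h$ be a nondecreasing submodular set function with $h(\emptyset)=0$. If $\sum_i\eta_i\mathbf 1_{D_i}\ge g\ge0$ with all $\eta_i\ge0$, then

$$\sum_i\eta_ih(D_i)\ge\int_0^\infty h(\{j:g(j)>\theta\})\,d\theta.\tag{13}$$

This applies to the price of the partial pieces in one column, which is a nondecreasing concave function of $s(D)$.

**Lemma 3.** *If $t<K$ and $M$ is $t$-simple, then $\Psi_t(M)\ge\Psi_{t+1}(M)+\gamma c_t(M)$.*

**Proof.** Write $M$ as in (8), and take a cheapest cover at level $t$. We transform it in three steps.

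*Step 1: the constant columns.* Treat each $l\in L_t\setminus\{l_1,l_2\}$ in turn. Delete the partial and full pieces of column $l$. Replace every pair that involves $l$, written as $(l,l',D)$, by the cheaper of the partial piece $(l',D)$ and the full piece $(l')$. The other columns remain covered.

By (10) and Lemma 2, each unit of a piece whose column $l$ was $\mathbf 1_A$ saves at least $s(A)\lambda\ln u_l$. In column $l$, these pieces had sum at least $b_l^+$ in every row other than $l$. So the total saving is at least $b_l^+(1-s(\{l\}))\lambda\ln u_l$.

Now add $b_l^+$ units of the full piece $(l)$. We again have a cover. Since $\lambda\ln u_l\le u_l$, its price has increased by at most $b_l^+q/\nu$.

*Step 2: columns $l_1$ and $l_2$.* Every remaining pair joins $l_1$ and $l_2$. Let $S$ be the sum of the full pieces and pairs in these two columns, and let $p$ be their total multiplicity. Put $d=b_{l_1}+b_{l_2}-p$. If $d\le0$, do nothing.

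Otherwise let $g(j)=M(j,l_1)-S(j,l_1)$ for $j\in L_t$. Every row of $S$ has sum $p$, so $M(j,l_2)-S(j,l_2)=d-g(j)$. Replace $g(l_1)$ by $\min\{g(l_1),d\}$ and $g(l_2)$ by $\max\{g(l_2),0\}$. This changes neither $g(j)^+$ for $j\ne l_1$ nor $(d-g(j))^+$ for $j\ne l_2$.

Add $d$ units of each of the partial pieces $(l_1,\{l_1\})$ and $(l_2,\{l_2\})$, at a price of at most $2dq/\nu$. The partial pieces now have sum at least $g^+$ in column $l_1$ and at least $(d-g)^+$ in column $l_2$. By (13), the price does not increase if we replace them by the families
$$(l_1,\{g>\theta\})\ \text{ for }\theta>0,\qquad(l_2,\{g\le\theta\})\ \text{ for }\theta<d,$$
where multiplicities are given by Lebesgue measure in $\theta$ and empty pieces are omitted. The result is still a cover.

For $0<\theta<d$, the two sets are complementary. Merging the corresponding pieces creates $d$ units of pairs at no extra price.

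After Steps 1 and 2, the full pieces and pairs have total multiplicity
$$\bar c=\sum_{l\ne l_1,l_2}b_l^++p+d^+\ge c_t(M),$$
and the price is at most $\Psi_t(M)+2q\bar c/\nu$.

*Step 3: passing to level $t+1$.* Delete the rows and columns of block $t$. Each $u_l$ becomes $u_l/q$. A set $D$ of measure $s$ gets the new measure $s'=q\,s(D\cap L_{t+1})$. We have $s'\le qs$ and $1-s'\le q(1-s)$.

The price of a partial piece does not increase. This is clear if its column is deleted. Otherwise, since $us-\varphi(s)$ and $\varphi(s)$ are nondecreasing in $s$,
$$us-\varphi(s)\ge us'/q-\varphi(s'/q)\ge(u/q)s'-\varphi(s').$$

The price of a full piece decreases by $\lambda\ln q$. This includes the case in which its column is deleted, because then $u_l=q$.

For a pair, substituting $(qy,qy')$ for $(y,y')$ gives
$$\Pi(u,v,s)\ge\lambda\ln q+\Pi(u/q,v/q,s').$$
If both columns remain, the last term is the new price. If only one remains, we use the cheaper of its partial piece and its full piece, which by Lemma 2 costs no more than the last term. If neither remains, we use that this term is nonnegative.

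So every unit of a full piece or a pair saves at least $\lambda\ln q$. We obtain a cover at level $t+1$ of price at most $\Psi_t(M)-\gamma\bar c\le\Psi_t(M)-\gamma c_t(M)$. ∎

**Proof of Theorem 3.** Suppose that the weights above admit a measurable scheme of stretch $\rho$, and apply Proposition 3. By (a), $Ec_t(M_t)=1$. Lemma 3, property (c), the Lipschitz continuity of the potentials and Jensen's inequality give, for $t<K$,
$$E\Psi_t(M_t)\ge E\Psi_{t+1}(M_t)+\gamma-O(\varepsilon)\ge E\Psi_{t+1}(M_{t+1})+\gamma-O(\varepsilon).$$
Moreover, $E\Psi_1(M_0)\ge E\Psi_1(M_1)$ and $\Psi_K\ge0$. We sum over $t$, use (b), (11) and (12), and let $\varepsilon\to0$. This yields
$$\frac{\rho-1}2\big(K(q-1)+1\big)\ge(K-1)\Big(\lambda\ln q-\frac{2q}\nu\Big).$$
As $\nu\to\infty$, then $K\to\infty$, and then $q\to1$, the resulting lower bound on $\rho$ tends to $1+2\lambda$. This proves the first statement.

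For the second statement, apply Proposition 3 with $K=1$, $L_1=\{1,2,3\}$ and unit weights. For a 1-simple matrix $M$ with third index $l_3$,
$$\sum_{j\ne l}M(j,l)^+\ge M(l_3,l_1)+M(l_3,l_2)+M(l_1,l_3)=c_1(M).$$
The left-hand side is convex and Lipschitz in $M$. The same argument gives $3(\rho-1)/2\ge1$, that is, $\rho\ge5/3$. ∎

## APPENDIX A: PROOF OF PROPOSITION 3

We first show that three hubs rarely meet. The method is the coarse differentiation of Eskin et al. [5], which Lee and Raghavendra [14] apply to cuts (see also Ref. [3]). Chakarov and Makarychev [2] use a related fact, that two labels meet at almost every interface point, in a lower bound for multiway cut. We give an elementary proof of the version we need.

Let $\Delta_t$ be the face of $\Delta$ consisting of the vectors supported on $L_t$. Extend $f$ to the affine hull of $\Delta_t$ by a dummy value. The integrals below are taken over this affine hull.

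**Lemma 4.** *Let $S$ be a finite set of vectors parallel to $\Delta_t$. As $\delta\to0$ through powers of 2,*
$$\int\Pr(f\text{ takes at least three values on }y+\delta S)\,dy=o(\delta).$$

**Proof.** Fix a vector $v$ parallel to $\Delta_t$, and let $h(\delta)=\int\Pr(f(y)\ne f(y+\delta v))\,dy$. By (7), $h(\delta)=O(\delta)$.

Call a three-term arithmetic progression *bad* if the value of $f$ at its midpoint differs from the values at both ends. Then
$$2h(\delta)-h(2\delta)\ge\int\Pr\big((y-\delta v,y,y+\delta v)\text{ is bad}\big)\,dy\ge0.$$
So $h(\delta)/\delta$ is bounded and does not decrease when $\delta$ is halved. It therefore converges, and the last integral is $o(\delta)$.

Now suppose that $f(a)$, $f(b)$ and $f(c)$ are distinct. If neither $(c,b,2b-c)$ nor $(2b-c,a,c+2a-2b)$ is bad, then $f(2b-c)=f(b)$ and $f(c+2a-2b)=f(a)$. If the two progressions obtained by exchanging $a$ and $b$ are not bad either, then $f(c+2b-2a)=f(b)$. In that case, $(c+2a-2b,c,c+2b-2a)$ is bad.

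So one of five specified progressions is bad. Summing over the triples of $S$ completes the proof. ∎

Fix an integer $R\ge2$. The constants implied by $O(\cdot)$ below depend only on $H$, $\beta$ and $\rho$. We will choose powers of two $\delta_0,\dots,\delta_K$ with $R\delta_{t-1}\le\delta_t$ and $\delta_K\le1/(4K|H|)$. The last condition keeps all the points below in $\Delta$.

Put $v_j=e_j-e_*$ for $j\in H$. For $1\le t\le K$, define
$$\xi_t=\sum_{j\in L_t\setminus\{*\}}\xi_{tj}v_j,\qquad\zeta_t=\sum_{j\in L_t\setminus\{*\}}\zeta_{tj}v_j,$$
where $\xi_{tj}$ is uniform on $[0,R\delta_{t-1}]$ and $\zeta_{tj}$ is uniform on $[0,\delta_t]$. These variables are independent of each other and of $f$. Let
$$X=e_*+\sum_{t=1}^K(\xi_t+\zeta_t),\qquad X_t=e_*+\zeta_t+\sum_{\tau>t}(\xi_\tau+\zeta_\tau).$$
Let $\mathcal G_t$ be generated by the sample point of the scheme and by the random vectors that occur in $X_t$. Consider the grid
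$$\Lambda_t=X_t+\delta_{t-1}\Big\{\sum_{j\in L_t\setminus\{*\}}k_jv_j:\ k_j\in\{0,\dots,R\}\Big\}\subset\Delta_t.$$

The density of $X_t$ is bounded in terms of $\delta_t$. By Lemma 4, we can therefore choose $\delta_K,\delta_{K-1},\dots,\delta_0$, in this order, so that for every $t$

$$\Pr(f\text{ takes at least three values on }\Lambda_t)\le\delta_{t-1}.\tag{14}$$

Define
$$M_0(j,l)=\frac{F_l(X+\delta_0v_j)-F_l(X+\delta_0v_o)}{\delta_0}\qquad\forall j,l\in L_1.$$
The two points differ by $\delta_0(e_j-e_o)$. So the marginals give (a), and (6) gives $E\sum_l\beta_l|M_0(j,l)|\le\rho\beta_j$. By (a), $E|M_0(j,j)|\ge1$ and $E|M_0(j,l)|=2EM_0(j,l)^+$ for $l\ne j$. This proves (b).

For (c), we use the following identity. If $\xi$ is uniform on $[0,\ell]$, $\theta$ is uniform on $[0,\delta_0]$, and $g$ is bounded and measurable, then
$$\frac{E[g(\xi+\delta_0)-g(\xi)]}{\delta_0}=\frac{E[g(\ell+\theta)-g(\theta)]}{\ell}.$$
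Let $j\in L_t\setminus\{*\}$. Applying the identity to $\xi_{tj}$, with $\theta$ independent of everything else, gives

$$M_t(j,l)-M_t(*,l)=\frac{E[F_l(X^+)-F_l(X^-)\mid\mathcal G_t]}{R\delta_{t-1}}.\tag{15}$$

Here $X^+$ and $X^-$ are obtained from $X$ by replacing $\xi_{tj}$ with $R\delta_{t-1}+\theta$ and with $\theta$, respectively.

In $X^+$ and $X^-$, delete the terms $\xi_\tau+\zeta_\tau$ with $\tau<t$, and round the coefficients of the modified $\xi_t$ down to multiples of $\delta_{t-1}$. Each point moves by $O(\delta_{t-1})$ and almost surely lands in $\Lambda_t$. Let $N(j,l)$ be the right-hand side of (15) evaluated at the new points, and put $N(*,l)=0$. By (7),
$$E|M_t(j,l)-M_t(*,l)-N(j,l)|=O(1/R).$$

The values of $f$ on $\Lambda_t$ are $\mathcal G_t$-measurable and almost surely lie in $L_t$. If they all lie in a set $\{l_1,l_2\}$, then every row of $N$ is a multiple of $e_{l_1}-e_{l_2}$. In that case $M_t(*,l)+N(j,l)$ has the form (8).

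Otherwise, replace $N$ by zero. The entries of $N$ have absolute value at most $1/(R\delta_{t-1})$, so by (14) this adds an expected error of $O(1/R)$. Taking $R$ large enough proves (c). ∎

## APPENDIX B: PROOF OF LEMMA 2

Put $\bar s=1-s$. For $y\ge\bar s$, $y'\ge s$ and $Y=y+y'\ge1$, let
$$G=uy+vy'-\lambda\ln Y-\hat\varphi(y/Y)-\bar s\lambda\ln u.$$
We must show that $G\ge\min\{vs-\varphi(s),\lambda\ln v\}$. For fixed $Y$, the function $G$ is concave in $y$. So we may assume that $y=\bar s$ or $y'=s$.

**Case 1: $y=\bar s$.** Let $p=\bar s/Y$. By (9), $u-\lambda\ln u\ge\kappa$, and so
$$G\ge\kappa pY+vY(1-p)-\lambda\ln Y-\hat\varphi(p).$$
For $p<1$, applying (9) with $z=vY$ gives
$$G-\lambda\ln v\ge G_1:=\kappa+\lambda\ln(1-p)+\kappa pY-\hat\varphi(p).$$
Since $Y(1-p)-s=Y-1$, $v\ge1$ and $\varphi\ge0$, we also have
$$G-vs+\varphi(s)\ge G_2:=(1+\kappa p)Y-1-\lambda\ln Y-\hat\varphi(p).$$

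It is enough to show that $G_1$ or $G_2$ is nonnegative. In the table below, the first bound uses $Y\ge1$, and the other two use (9) with $z=Y$.

| Range of $p$ | Lower bound | Values at the endpoints exceed |
|---|---|---|
| $[0,0.3]$ | $G_1\ge\kappa(1+p)+\lambda\ln(1-p)-\hat\varphi(p)$ | $0.30$ and $0.05$ |
| $[0.3,0.4]$ | $G_1+G_2\ge2\kappa-1+\lambda\ln\big((1-p)(1+2\kappa p)\big)-2\hat\varphi(p)$ | $0.04$ and $0.06$ |
| $[0.4,1]$ | $G_2\ge\kappa-1+\lambda\ln(1+\kappa p)-\hat\varphi(p)$ | $0.06$ and $0.30$ |

The endpoint values use $\varphi(0.6)<0.0605$, $\varphi(0.7)<0.1270$ and $\varphi(1)<0.3495$. Each bound is concave in $p$, so it is positive on its whole range.

**Case 2: $y'=s$.** Write $G=vs+A$, where
$$A=u(Y-s)-\bar s\lambda\ln u-\lambda\ln Y-\hat\varphi(s/Y).$$

*Case 2a: $s/Y>1/2$.* Here $\hat\varphi(s/Y)=\varphi(s/Y)$ and $\varphi(s)-\varphi(s/Y)=s(1-1/Y)-\alpha\ln Y$. By (9),
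$$u(Y-s)-\bar s\lambda\ln u=u(Y-1)+\bar s(u-\lambda\ln u)\ge Y-1+\kappa\bar s.$$
As $\lambda+\alpha=r$, it follows that
$$A+\varphi(s)\ge\Big(Y-\frac1Y-r\ln Y\Big)+\bar s\Big(\kappa-1+\frac1Y\Big).$$
With $h=\ln Y\ge0$, the first term is at least
$$\frac{h^3}3-(r-2)h\ge-\frac23(r-2)^{3/2}>-0.033.$$
The second term is nonnegative, because $Y<2s\le2$.

If $s\le0.85$, then $Y<1.7$ and the second term exceeds $0.038$. Hence $G\ge vs-\varphi(s)$.

If $s\ge0.85$, then (9) gives
$$G-\lambda\ln v\ge\kappa+\lambda\ln s-\varphi(s)-0.033.$$
The right-hand side is concave in $s$. It exceeds $0.08$ at $s=0.85$ and $0.28$ at $s=1$. Hence $G\ge\lambda\ln v$.

*Case 2b: $s/Y\le1/2$.* Here $\hat\varphi(s/Y)=\varphi(1-s/Y)$. We show that $A+\varphi(s)\ge0$.

We first reduce to $u=1$. If $y=Y-s\ge\lambda\bar s$, then $A$ is nondecreasing in $u\ge1$. Otherwise $0<\bar s\le y<\lambda\bar s$, and (9) gives
$$A\ge\bar s\big(\kappa+\lambda\ln(y/\bar s)\big)-\lambda\ln(y+s)-\varphi\Big(\frac y{y+s}\Big).$$
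The right-hand side is nonincreasing in $y\ge\bar s$, because $\bar s/y\le1/(y+s)$. At $y=\lambda\bar s$, it equals the value of $A$ for $u=1$ and $Y=s+\lambda\bar s$. This larger $Y$ still satisfies $s/Y\le1/2$. So we may assume that $u=1$, and then
$$A=Y-s-\lambda\ln Y-\varphi(1-s/Y).$$

This expression is nonincreasing in $s$, since the slopes of $\varphi$ are at most 1 and $Y\ge1$. Also, $\varphi(s)=0$ for $s\le1/2$. So we may raise any $s<1/2$ to $1/2$, which preserves $s/Y\le1/2$.

For $s\ge1/2$ and $z=1-s/Y\in[1/2,1)$, substitution gives
$$A+\varphi(s)=(Y-r\ln Y)-\Big(z+\alpha\ln\frac{1-z}z\Big).$$
The first bracket is at least $r-r\ln r$. The second is concave on $[1/2,1)$, and its derivative $1-\alpha/(z(1-z))$ vanishes at $z=r/(r+1)$. Its maximum is therefore
$$\frac r{r+1}-\alpha\ln r=r-r\ln r,$$
where we used $(r-\alpha)\ln r=\lambda\ln r=r^2/(r+1)$. Hence $A+\varphi(s)\ge0$. ∎
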